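# A Short Route to Stochastic Finite Learning of Some Mildly Context-Sensitive Languages

Claude

*Autonomous unpublished manuscript*

**Abstract.** Case, Yoshinaka and Zeugmann showed that $q$D-substitutable, $\mu$-observable multiple context-free grammars can be learned exactly, with high probability, from polynomially many random positive examples. Their proof rests on the correctness of an earlier algorithm of Yoshinaka. We give a self-contained proof with the same sample size. Our hypothesis has contexts as nonterminals and a single rule scheme, and the target grammar maps into it by a renaming. Grammars are taken in Yoshinaka's normal form. The original statement leaves this convention tacit, and we show that it is false without it. We also reprove their theorem on simple external contextual grammars and obtain the polynomial bound they left open.

## 1 Introduction

A learner that identifies a language in the limit [4] never has to announce that it has finished. A *stochastic finite* (SF) learner [8, 9] does: it reads random positive examples, stops, and must be exactly right with a prescribed confidence.

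Case, Yoshinaka and Zeugmann [2] brought this model to mildly context-sensitive languages. Their main result [2, Theorem 1] is the polynomial SF learnability of $q$D-substitutable multiple context-free grammars under an observability assumption. The probabilistic part of their proof is a union bound. The substance is imported from Yoshinaka [12], who extended the work of Clark and Eyraud [3] to tuples of strings. His hypothesis has a nonterminal for each observed tuple and three kinds of rules, for starting, composing and substituting. Soundness is checked for each kind, and completeness is an induction that simulates each target rule by a composition and a substitution. Kuriyama's recent variants [6, 7] also use tuple-indexed nonterminals with separate composition and substitution rules.

Section 3 indexes nonterminals by *contexts* instead. The bare hole serves as the start symbol, and tuples seen in a common context already belong to one nonterminal. Separate start and substitution rules are therefore unnecessary. Soundness becomes an induction with one case. Completeness needs no simulation, because every target rule is itself a rule of the hypothesis once its nonterminals are renamed.

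Context-indexed nonterminals are familiar from learning with membership queries, as in Shirakawa and Yokomori [11] and the "dual" approach surveyed in [13]. Here positive examples alone certify the rules. The step of replacing one argument at a time comes from [3, 12], and the use of most probable derivation trees comes from [2]. No result of these papers is assumed.

Section 4 treats the other learnability theorem of [2], on simple external contextual grammars with one context. It replaces a uniqueness theorem of Becerra-Bonache *et al.* [1] by a short argument of Saarela [10], which we include.

## 2 Preliminaries

Let $\Sigma$ be a finite alphabet and $\lambda$ the empty string. For a finite $K\subseteq\Sigma^*$, put $\|K\|=\sum_{w\in K}(|w|+1)$.

A learning target consists of a grammar $G$ and a distribution $\Pr_G$ on $\Sigma^*\cup\{\#\}$, where $\#$ is a pause symbol. The strings of positive probability form the language $\mathrm L(G)$.

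**Definition 1 ([2]).** A learner receives $\delta\in(0,1)$ and requests independent examples from $\Pr_G$. It *SF-learns* a class if, for every target $G$ in the class, it stops and outputs a grammar for $\mathrm L(G)$ with probability at least $1-\delta$. It *PSF-learns* the class if, in addition, the expected number of examples is polynomial in $1/\delta$ and the size of $G$, and the running time is polynomial in the total size of the examples.

As in [2], the parameters $q,r,\mu$ that define a class are fixed and known to the learner.

## 3 Learning substitutable MCFLs by their contexts

### 3.1 Probabilistic multiple context-free grammars

For $1\le m\le q$, a *tuple* of arity $m$ is a sequence of $m$ nonempty strings. A *context* of arity $m$ is an element of $\Sigma^*(\Box\Sigma^+)^{m-1}\Box\Sigma^*$. We write $c\odot\boldsymbol u$ for the result of filling the holes of $c$, from left to right, with the components of $\boldsymbol u$. Arities are always assumed to match. A language $L$ is *$q$D-substitutable* if, for all contexts $c,c'$ and tuples $\boldsymbol u,\boldsymbol v$,

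$$c\odot\boldsymbol v,\ \ c\odot\boldsymbol u,\ \ c'\odot\boldsymbol v\in L\quad\Longrightarrow\quad c'\odot\boldsymbol u\in L .$$

A *multiple context-free grammar* (MCFG) in $\mathbb G(q,r)$ has nonterminals of arity at most $q$, a start symbol $S$ of arity 1, and finitely many rules

$$A(\boldsymbol\alpha)\leftarrow B_1(\boldsymbol z_1),\dots,B_n(\boldsymbol z_n),\qquad 0\le n\le r. \tag{1}$$

The $\boldsymbol z_i$ are disjoint lists of distinct variables, and $\boldsymbol\alpha$ is a list of strings over $\Sigma$ and these variables in which each variable occurs exactly once. Write $\boldsymbol\alpha(\boldsymbol u_1,\dots,\boldsymbol u_n)$ for the result of substituting $\boldsymbol u_i$ for $\boldsymbol z_i$.

If $\rho$ is the rule (1) and each $t_i$ is a $B_i$-tree with yield $\boldsymbol u_i$, then $\rho(t_1,\dots,t_n)$ is an *$A$-tree* with *yield* $\boldsymbol\alpha(\boldsymbol u_1,\dots,\boldsymbol u_n)$. The $S$-trees are the *derivation trees*, and their yields form $\mathrm L(G)$.

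Following [12], call $\boldsymbol\alpha$ *good* if its components are nonempty and the variables of each $\boldsymbol z_i$ occur in their given order, no two of them adjacent within a component. A grammar is good if the $\boldsymbol\alpha$ of each rule is good. This is the normal form in which [12] works, and Section 3.4 shows that it is needed. We use it only through the following observation.

> **(G)** Let $\boldsymbol\alpha$ be good, $c$ a context and $\boldsymbol u_1,\dots,\boldsymbol u_n$ tuples. Then $\boldsymbol\alpha(\boldsymbol u_1,\dots,\boldsymbol u_n)$ is a tuple. Putting holes in place of one argument $\boldsymbol u_i$ in $c\odot\boldsymbol\alpha(\boldsymbol u_1,\dots,\boldsymbol u_n)$ gives a context, with the holes in the order of the components of $\boldsymbol u_i$.

Indeed, two consecutive holes are separated by a letter of $\boldsymbol\alpha$, a component of another argument, or an inner segment of $c$. All of these are nonempty.

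A *probabilistic* MCFG gives each rule a positive probability, and the probabilities of the rules for each nonterminal sum to 1. The *weight* of a tree is the product of the probabilities at its nodes. The probability $\Pr_G(w)$ is the total weight of the derivation trees with yield $w$. Any remaining mass goes to $\#$.

Call a derivation tree *optimal for $\rho$* if it has maximum weight among the derivation trees that use $\rho$. Let $K_G$ be the set of yields of the trees that are optimal for some rule. We call $G$ *$\mu$-observable* if $\Pr_G(w)\ge\mu$ for all $w\in K_G$. This is the condition of [2], which speaks of a single optimal tree for each rule. Ties are discussed in Section 3.4.

Every nonempty set of weights has a maximum, since products of the rule probabilities take only finitely many values above any positive threshold.

### 3.2 A hypothesis with one rule scheme

Given a finite set $K\subseteq\Sigma^*$, define the grammar $\mathcal H(K)\in\mathbb G(q,r)$ as follows. Its nonterminals are symbols $[c]$, where $c$ is a context, and its start symbol is $[\Box]$. For good $\boldsymbol\alpha$ and $0\le n\le r$, it has the rule

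$$[c](\boldsymbol\alpha)\leftarrow[c_1](\boldsymbol z_1),\dots,[c_n](\boldsymbol z_n) \tag{2}$$

whenever there are tuples $\boldsymbol v_1,\dots,\boldsymbol v_n$ such that

$$c\odot\boldsymbol\alpha(\boldsymbol v_1,\dots,\boldsymbol v_n)\in K\qquad\text{and}\qquad c_i\odot\boldsymbol v_i\in K\quad(1\le i\le n). \tag{3}$$

Only $[\Box]$ and the nonterminals that occur in these rules are kept.

An instance of (3) is specified by marking intervals in strings of $K$: at most $q+rq$ in the first string, and at most $q$ in each of the others. There are thus $O(\|K\|^{2q(2r+1)})$ candidates, each easily checked. So $\mathcal H(K)$ is computable in polynomial time.

**Lemma 1.** *If $L$ is $q$D-substitutable and $K\subseteq L$, then $\mathrm L(\mathcal H(K))\subseteq L$.*

*Proof.* We show by induction that $c\odot\boldsymbol u\in L$ whenever $\boldsymbol u$ is the yield of a $[c]$-tree. The lemma is the case $c=\Box$.

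Let the root carry the rule (2), with witnesses $\boldsymbol v_i$ as in (3). Let its subtrees have yields $\boldsymbol u_1,\dots,\boldsymbol u_n$, which are tuples by (G). We have $c_i\odot\boldsymbol v_i\in L$ by (3), and $c_i\odot\boldsymbol u_i\in L$ by induction. By substitutability, replacing $\boldsymbol v_i$ with $\boldsymbol u_i$ in any context preserves membership in $L$.

Start from $c\odot\boldsymbol\alpha(\boldsymbol v_1,\dots,\boldsymbol v_n)\in L$ and make these replacements one at a time, as (G) permits. The result is $c\odot\boldsymbol\alpha(\boldsymbol u_1,\dots,\boldsymbol u_n)\in L$. ∎

**Lemma 2.** *If $G$ is a good probabilistic MCFG in $\mathbb G(q,r)$ and $K_G\subseteq K$, then $\mathrm L(G)\subseteq\mathrm L(\mathcal H(K))$.*

*Proof.* Ignore the nonterminals and rules that occur in no derivation tree. An *$A$-frame* $s$ is a derivation tree with one $A$-subtree removed, and $s[t]$ is the result of inserting an $A$-tree $t$ in its place. The weight of $s$ is the product of the probabilities at its remaining nodes. By (G), applied along the path down from the root, $s$ determines a context $c$ such that $s[t]$ yields $c\odot\boldsymbol u$ whenever $t$ yields $\boldsymbol u$.

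For each $A$, choose a heaviest $A$-frame $s_A$, with context $c_A$, and a heaviest $A$-tree $t_A$, with yield $\boldsymbol v_A$. For $S$ choose the empty frame, of weight 1, so that $c_S=\Box$. Because weights multiply, two facts follow.

- For the rule $\rho$ in (1), the tree $s_A[\rho(t_{B_1},\dots,t_{B_n})]$ is optimal for $\rho$. Hence $c_A\odot\boldsymbol\alpha(\boldsymbol v_{B_1},\dots,\boldsymbol v_{B_n})\in K$.
- For each $B$, the tree $s_B[t_B]$ is heaviest among the derivation trees with a $B$-subtree, so it is optimal for the root rule of $t_B$. Hence $c_B\odot\boldsymbol v_B\in K$.

These are the conditions (3). So the renaming $A\mapsto[c_A]$, which need not be injective, sends every rule of $G$ to a rule of $\mathcal H(K)$ and sends $S$ to $[\Box]$. It therefore sends derivation trees to derivation trees with the same yield. ∎

### 3.3 Polynomial stochastic finite learning

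The learner draws

$$M=\Big\lceil\frac1\mu\ln\frac1{\mu\delta}\Big\rceil$$

examples and outputs $\mathcal H(K)$, where $K$ is the set of strings drawn.

Every string of $K_G$ has probability at least $\mu$, so $|K_G|\le1/\mu$. (We count strings where [2] counts rules. Many rules may share one string, so their number need not be bounded by $1/\mu$.) The probability that some string of $K_G$ is missed is at most

$$\mu^{-1}(1-\mu)^M\le\mu^{-1}e^{-\mu M}\le\delta .$$

If none is missed, then $K_G\subseteq K\subseteq\mathrm L(G)$, and Lemmas 1 and 2 give $\mathrm L(\mathcal H(K))=\mathrm L(G)$. This proves the main theorem.

**Theorem 1.** *The class of good, $\mu$-observable probabilistic MCFGs in $\mathbb G(q,r)$ with $q$D-substitutable languages is PSF-learnable from $\lceil\mu^{-1}\ln(1/(\mu\delta))\rceil$ examples.*

One may also allow the customary rule $S(\lambda)\leftarrow$, provided $S$ occurs on no right-hand side. Then $\lambda\in K_G$, the proof of Lemma 2 applies to all other rules, and the learner adds $\lambda$ to its output language if it has seen $\lambda$.

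### 3.4 Necessity of the conventions

This subsection is not part of the proof. The statement in [2] does not repeat the normal form of [12], and does not say how ties are treated. We show that no learner exists if either convention is dropped.

Each example is a family $G_\varepsilon$ with $0\le\varepsilon\le1/6$, where rules that cannot be used are deleted at $\varepsilon=0$. In each family, $\mathrm L(G_0)$ is finite, $\mathrm L(G_\varepsilon)\ne\mathrm L(G_0)$ for $\varepsilon>0$, and $\Pr_{G_\varepsilon}\to\Pr_{G_0}$ pointwise as $\varepsilon\to0$.

Such a family is not SF-learnable. With $\delta=1/3$, a learner for $G_0$ must output $\mathrm L(G_0)$ within some fixed number of draws with probability above $1/2$. By continuity it does the same on $G_\varepsilon$ for small $\varepsilon>0$, where this answer is wrong.

*Empty components.* Take the following rules, with probabilities in parentheses:

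$$S(\lambda)\leftarrow\ \ (\tfrac12),\qquad S(a)\leftarrow\ \ (\tfrac12-\varepsilon),\qquad S(az)\leftarrow S(z)\ \ (\varepsilon).$$

The languages are $\{\lambda,a\}$ and $a^*$, both $q$D-substitutable for every $q$. The optimal trees are unique and yield $\lambda,a,a$, so every $G_\varepsilon$ is $1/3$-observable. Thus the unrestricted statement already fails in $\mathbb G(1,1)$.

*Permuted or adjacent variables.* Let $0,1,2$ be letters, and let $\alpha$ be either $z_2\,1\,z_1$ or $1\,z_1z_2\,2$. Take

$$S(z_1\,0\,z_2)\leftarrow A(z_1,z_2)\ \ (\tfrac12),\qquad S(\alpha)\leftarrow A(z_1,z_2)\ \ (\varepsilon),\qquad S(\alpha(a,b))\leftarrow\ \ (\tfrac12-\varepsilon),$$

$$A(a,b)\leftarrow\ \ (\tfrac23),\qquad A(d,e)\leftarrow\ \ (\tfrac13).$$

Here $K_{G_\varepsilon}=\mathrm L(G_0)=\{a0b,\ d0e,\ \alpha(a,b)\}$, so $G_\varepsilon$ is $1/6$-observable. For $\varepsilon>0$ the language also contains $\alpha(d,e)$. The contexts that accept two different tuples are among $\Box$, $\Box0\Box$, $\Box1\Box$, $1\Box$, $\Box2$ and $1\Box2$. A tuple accepted by one of these is accepted by no other context, so all the languages are $q$D-substitutable.

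*Ties.* Lemma 2 needs only the optimal trees assembled from one choice of the $s_A$ and $t_A$. An arbitrary choice of one optimal tree per rule would not suffice. Take

$$S(azb)\leftarrow A(z),\quad S(dze)\leftarrow A(z)\quad(\varepsilon\text{ each}),$$

$$S(a0b)\leftarrow,\quad S(d1e)\leftarrow\quad(\tfrac12-\varepsilon\text{ each}),\qquad A(0)\leftarrow,\quad A(1)\leftarrow\quad(\tfrac12\text{ each}).$$

Every rule has an optimal tree yielding $a0b$ or $d1e$, and both strings have probability at least $1/3$. The languages are $\{a0b,d1e\}$ and $\{a0b,a1b,d0e,d1e\}$. In each of them any two contexts accept equal or disjoint sets of tuples, so both are $q$D-substitutable.

## 4 Learning simple external contextual grammars with one context

A *$(q,1)$-SECG* is given by strings $a_k,v_k,b_k$ for $1\le k\le q$, and generates

$$u_i=a_1^{\,i}v_1b_1^{\,i}\cdots a_q^{\,i}v_qb_q^{\,i}\qquad(i\ge0).$$

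As in [2], the language is assumed infinite, so $|u_i|=|u_0|+id$ with $d>0$. The probabilities $p_i=\Pr(u_i)$ are positive and nonincreasing. The standard case is $p_i=p^i(1-p)$.

The proof in [2] waits for a string longer than $(|u_1|+2)^3$ in order to apply [1, Theorem 22]. In fact the first $4q$ strings suffice. The next lemma and its proof are a special case of Saarela's [10, Theorem 4.3], which sharpens a result of Kortelainen [5].

**Lemma 3.** *Two $(q,1)$-SECGs with the same $u_0,\dots,u_{4q-1}$ generate the same language.*

*Proof.* Identify the letters with the nonzero digits in base $\beta=|\Sigma|+1$. Let $\nu(x)$ be the number whose digits, least significant first, spell $x$. Then $\nu$ is injective, and

$$\nu(xy)=\nu(x)+\beta^{|x|}\nu(y),\qquad \nu(y^i)=\nu(y)\,\frac{\beta^{i|y|}-1}{\beta^{|y|}-1}\quad(y\ne\lambda).$$

Hence $i\mapsto\nu(u_i)$ is a linear combination of the sequences $i\mapsto\beta^{id_j}$, where $0=d_0\le\dots\le d_{2q}=d$ are the partial sums of $|a_1|,|b_1|,\dots,|a_q|,|b_q|$.

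The two grammars share the exponents $0$ and $d=|u_1|-|u_0|$. The difference of their sequences is therefore a combination of at most $2(2q+1)-2=4q$ geometric sequences with distinct ratios. It vanishes for $i=0,\dots,4q-1$. Since Vandermonde matrices are invertible, it vanishes for all $i$. ∎

Like the learner of [2], ours waits for repetitions. It keeps the $4q$ shortest distinct strings seen so far. Once it holds $4q$ strings, a further draw is a *hit* if it equals the longest string currently held. The learner stops at the $n$th hit, where $n=\lceil\log_2(4q/\delta)\rceil$.

It then tries all factorizations of its second shortest string as $a_1v_1b_1\cdots a_qv_qb_q$. It outputs one whose first $4q$ strings are those it holds, or an arbitrary grammar if there is none. For fixed $q$ this takes polynomial time. By Lemma 3, the output is correct if $u_0,\dots,u_{4q-1}$ have all been drawn.

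Fix $i<4q$. As long as $u_i$ has not appeared, a hit is a draw of some $u_j$ with $j>i$, and $p_j\le p_i$. So, given the past and given that the next draw is either $u_i$ or a hit, it is a hit with probability at most $1/2$. The probability that $n$ hits precede the first $u_i$ is thus at most $2^{-n}$. Summing over $i$ bounds the error by $4q\,2^{-n}\le\delta$.

Finally, the learner has stopped by the time it has seen $u_0,\dots,u_{4q-1}$ in turn and then $n$ more copies of $u_{4q-1}$. Each of these $4q+n$ waits has expectation at most $1/p_{4q-1}$. We obtain [2, Theorem 3] with an explicit bound.

**Theorem 2.** *The $(q,1)$-SECGs with nonincreasing distributions are SF-learnable. The expected number of examples is at most $\big(4q+\lceil\log_2(4q/\delta)\rceil\big)/p_{4q-1}$.*

In the standard case $p_{4q-1}=p^{4q-1}(1-p)$, which gives the following.

**Corollary 1.** *For every fixed $q$, the $(q,1)$-SECGs with $p_i=p^i(1-p)$ are PSF-learnable if $p$ and $1-p$ are bounded below by a positive constant.*

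## 5 Discussion

The proof of Theorem 1 uses its two main assumptions in separate places. Substitutability makes every rule certified by (3) sound. Observability puts into the sample the strings that certify the rules of the target. The examples of Section 3.4 show that observability has to be imposed on a grammar already in normal form.

Corollary 1 settles PSF learnability for $q\ge2$, which was left open in [2]. The route proposed there was to show that $u_0$, $u_1$ and any one further string determine the language. We do not decide that combinatorial question, since any number of shortest strings that depends only on $q$ is enough for learning.

## References

[1] L. Becerra-Bonache, J. Case, S. Jain, and F. Stephan. Iterative learning of simple external contextual languages. *Theoret. Comput. Sci.*, 411:2741–2756, 2010.

[2] J. Case, R. Yoshinaka, and T. Zeugmann. Stochastic finite learning of some mildly context-sensitive languages.

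[3] A. Clark and R. Eyraud. Polynomial identification in the limit of substitutable context-free languages. *J. Mach. Learn. Res.*, 8:1725–1745, 2007.

[4] E. M. Gold. Language identification in the limit. *Inform. Control*, 10(5):447–474, 1967.

[5] J. Kortelainen. On the system of word equations $x_0u_1^ix_1u_2^ix_2\cdots u_m^ix_m=y_0v_1^iy_1v_2^iy_2\cdots v_n^iy_n$ $(i=0,1,2,\dots)$ in a free monoid. *J. Autom. Lang. Comb.*, 3(1):43–57, 1998.

[6] T. Kuriyama. The value of finite observation in positive-data learning of multiple context-free languages. arXiv:2605.11644, 2026.

[7] T. Kuriyama. Observer–fragmentation–exposure tradeoffs: From rectangular CFG exposure to ordered MCFG scheduling. arXiv:2609.34560, 2026.

[8] R. Reischuk and T. Zeugmann. An average-case optimal one-variable pattern language learner. *J. Comput. Syst. Sci.*, 60(2):302–335, 2000.

[9] P. Rossmanith and T. Zeugmann. Stochastic finite learning of the pattern languages. *Machine Learning*, 44(1/2):67–91, 2001.

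[10] A. Saarela. Systems of word equations, polynomials and linear algebra: A new approach. *European J. Combin.*, 47:1–14, 2015. arXiv:1401.7498.

[11] H. Shirakawa and T. Yokomori. Polynomial-time MAT learning of c-deterministic context-free grammars. *Trans. Inform. Process. Soc. Japan*, 34:380–390, 1993.

[12] R. Yoshinaka. Efficient learning of multiple context-free languages with multidimensional substitutability from positive data. *Theoret. Comput. Sci.*, 412:1821–1831, 2011.

[13] R. Yoshinaka. General perspective on distributionally learnable classes. In *Proceedings of the 14th Meeting on the Mathematics of Language*, pages 87–98, 2015.
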